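\documentclass[10pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs, array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareRobustCommand{\FullCent}{\textnormal{\textsc{FullCent}}}
\DeclareRobustCommand{\AdaCent}{\textnormal{\textsc{AdaCent}}}
\DeclareRobustCommand{\eFullCent}{\textit{Enhanced}-\FullCent}
\DeclareRobustCommand{\eAdaCent}{\textit{Enhanced}-\AdaCent}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
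\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Budget Allocation in Lipschitz Spaces\\via a Single Packing Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Unknown Value Probing, a fixed training budget must be divided among configurations whose learning curves are unknown but vary smoothly over a metric space. Bateni, Esfandiari, HosseinGhorban, Mirrokni, and Shahdaei proved that their greedy algorithms recover a $1-2\eps r_k^\star$ fraction of the optimum, where $\eps$ is the smoothness constant and $r_k^\star$ is the optimal $k$-center radius, and that a loss of this order is unavoidable. We give a shorter, self-contained proof of both statements. For the guarantee, we express the final loss as a distance and observe that the chosen centers and the optimum are pairwise at least that far apart. One pigeonhole step then covers all the algorithms, with no case analysis of their runs. For hardness, one regular simplex with constant learning curves replaces two hidden-cluster constructions. The same hiding argument also recovers the original parametrized hardness bounds, without their slack.
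\end{abstract}

\section{Introduction}

Tuning a learning system means choosing among more configurations than one can afford to train. Similar configurations tend to perform similarly, so it is natural to train a few that are well spread out. The values seen along the way can then be used to avoid weak regions and to stop weak runs early.

Bateni et al.~\cite{bateni2025} model this task as \emph{Unknown Value Probing}. Their algorithms start from farthest-first traversal, distort its distances according to the observed values, and prune by extrapolating learning curves. Their main result is that each of these two changes preserves the worst-case guarantee of plain traversal, and that this guarantee is the best possible up to a constant factor in the loss.

The distorted distance is awkward to analyze: it is asymmetric, it can be negative, and it changes during the run. The proof in~\cite{bateni2025} therefore follows the run until it first revisits an optimal cluster and argues by cases. We start instead from the value that the algorithm finally obtains. This one number gives a lower bound on the distorted distance from the optimum to every center at every time, and the textbook analysis of farthest-first traversal then goes through unchanged.

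\subsection{Problem Formulation}

We use the model of~\cite{bateni2025}. An instance of Unknown Value Probing (UVP) has a known finite set $\X\subset\R^p$ with a metric $d$, known integers $B\ge T\ge1$, and an unknown value function $A:\X\times\{0,\ldots,T\}\to[0,1]$ with $A(\x,0)=0$. Here $A(\x,b)$ is the quality of configuration $\x$ at fidelity $b$, and $B$ is the total budget. We write $[n]=\{1,\ldots,n\}$.

\paragraph{Assumptions.} Two conditions are in force throughout.

\begin{assumption}[Monotonicity]\label{as:mono}
Each curve $A(\x,\cdot)$ is non-decreasing.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For a given $\eps>0$, all $\x,\y\in\X$ and $b\in[T]$ satisfy
\[
A(\y,b)\ge\bigl(1-\eps\, d(\x,\y)\bigr)A(\x,b).
\]
\end{assumption}

\paragraph{Oracle Access Model.}
An algorithm makes at most $B$ queries, and its $b$-th query to $\x$ reveals $A(\x,b)$. It may be adaptive and randomized. Its value $M$ is the largest value it has observed, and the benchmark is $\OPT=\max_{\x\in\X}A(\x,T)$. It has approximation factor $\alpha$ if $\E[M]\ge\alpha\,\OPT$ on every admissible instance.

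\paragraph{Notation.}
We set
\[
k=\min\{|\X|,\lfloor B/T\rfloor\},
\qquad
r_j^\star=\min_{\C\subseteq\X,\ |\C|=j}\ \max_{\x\in\X}\ \min_{\bc\in\C}d(\x,\bc).
\]
Thus $k$ configurations can be trained in full, and $r_j^\star$ is the optimal $j$-center radius.

\subsection{Our Results}

We reprove the two main theorems of~\cite{bateni2025}, numbered 1.3 and 1.4 there, with the same algorithms, hypotheses, and approximation factor. The algorithms are recalled in Section~\ref{sec:method}.

\begin{theorem}[See Theorems~\ref{thm:full} and~\ref{thm:hard}]\label{thm:main1}
Under Assumptions~\ref{as:mono}--\ref{as:smooth}, both \FullCent{} and \eFullCent{} return $M\ge(1-2\eps r_k^\star)\OPT$. For every constant $c<1$, no algorithm has approximation factor $1-c\,\eps r_k^\star$.
\end{theorem}

\begin{theorem}[See Theorems~\ref{thm:ada} and~\ref{thm:hard}]\label{thm:main2}
If the curves also have diminishing returns (Assumption~\ref{as:concave}), then \AdaCent{} returns $M\ge(1-2\eps r_k^\star)\OPT$. The impossibility statement of Theorem~\ref{thm:main1} remains true for such curves.
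\end{theorem}

\paragraph{Comparison of the proofs.}
The complete proof of both theorems is Appendices~\ref{pf:pack}--\ref{pf:ada}. It takes about a page and invokes no outside result. Table~\ref{tab:compare} lists the steps it replaces.

\begin{table}[ht]
\centering
\small
\caption{The original arguments and their replacements.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.9cm}>{\raggedright\arraybackslash}p{7.3cm}>{\raggedright\arraybackslash}p{4.5cm}@{}}
\toprule
\textbf{Part} & \textbf{In \cite{bateni2025}} & \textbf{Here}\\
\midrule
Plain selection & Cites the $2$-approximation for $k$-center & One packing of $k+1$ points\\
Enhanced selection & Splits on whether a cluster repeats, locates the first repetition, carries the score forward in time, and splits on its active branch & The same packing\\
Hardness & Hides a cluster and a point inside it, normalizes the algorithm, and sums conditional discovery probabilities & One hidden vertex of a simplex\\
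Concave hardness & Repeats that analysis with new curves and a threshold parameter & The same instance\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Strength of the statements.}
In~\cite{bateni2025}, optimality is expressed by a barrier $1-\eps r$, proved up to arbitrarily small slack, where $r$ is the optimal radius for $2k$ centers, or for $5(k+1)$ centers in the concave case. The simplex gives both barriers, and also the barrier for $r_k^\star$ itself. Theorem~\ref{thm:cluster} additionally recovers the more general parametrized bounds of~\cite{bateni2025} and removes the slack. Their conditional guarantee for \eAdaCent{} is part of Theorem~\ref{thm:ada}.

\section{Related Work}

The closest work is~\cite{bateni2025}, and we know of no later proof of its theorems. Its shortest treatment of enhanced distances is in its Appendix~D, which avoids carrying the score forward in time but keeps the first repetition and both case distinctions. We take from that appendix the step of multiplying the smoothness inequality by a ratio of observed values. The pruning argument, the calibration step, and, up to rounding, the instances of Theorem~\ref{thm:cluster} also come from~\cite{bateni2025}.

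Farthest-first traversal was analyzed by Gonzalez~\cite{gonzalez1985}, who exhibits $k+1$ well-separated points; see~\cite[Theorem~1]{wilson2026} for a recent account. In Lipschitz optimization, Bouttier et al.~\cite{bouttier2020} show that suboptimal queries of the Piyavskii--Shubert algorithm are separated, by comparing each query with the maximizer. Our packing lemma combines these two ideas.

The link between worst-case Lipschitz optimization and optimal coverings goes back to Sukharev~\cite{sukharev1971}. Giving constant answers and placing the optimum at an unqueried point is the classical resisting-oracle argument~\cite[Section~1.1]{nesterov2004}, and averaging over the hidden point is the easy direction of Yao's principle~\cite{yao1977}. For improving bandits, Blum and Ravichandran~\cite{blum2024} fix the run on identical curves that rise linearly and then flatten, and only afterwards choose the good arm. We reason in the same order. Our contribution is the observation that these standard tools, applied to the right quantity and the right instance, suffice for UVP.

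\section{Methodology}\label{sec:method}

We outline the proof and then recall the algorithms of~\cite{bateni2025}.

\subsection{High-Level Strategy}

The proof rests on three observations.
\begin{enumerate}
\item \textbf{Separation via Loss:} If the best of the first $k$ centers has a $1-\eps\Delta$ fraction of the optimal value, then these centers and the optimum are pairwise at distance at least $\Delta$.
\item \textbf{Safety via Concavity:} A pruned center would not have improved on the incumbent, so the analysis may treat it as fully trained.
\item \textbf{Hardness via Replay:} Once the random bits of an algorithm are fixed, changing values that it never reads does not change its run.
\end{enumerate}

\subsection{(\textit{Enhanced}-) FullCent}

All four algorithms select centers by the same rule. Fix a fidelity $b\in[T]$ and put $S=A(\cdot,b)$. The first center $\bc_1$ is arbitrary. Given $\C=\{\bc_1,\ldots,\bc_{j-1}\}$, the next is any
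\begin{equation}\label{eq:greedy}
\bc_j\in\operatorname*{arg\,max}_{\x\in\X\setminus\C}\ \min_{\bc\in\C}\rho_j(\x,\bc).
\end{equation}
The \emph{plain} score is $\rho_j=d$, which does not depend on $S$. The \emph{enhanced} score is
\[
\rho_j(\x,\bc)=\min\Bigl\{d(\x,\bc),\ \eta_\bc\, d(\x,\bc)-\frac{\eta_\bc-1}{\eps}\Bigr\},
\qquad
\eta_\bc=\frac{\max_{\ell<j}S(\bc_\ell)}{S(\bc)},
\]
with $\eta_\bc=1$ when $S(\bc)=0$. Directly from the definitions, both scores satisfy
\begin{equation}\label{eq:score}
\rho_j(\x,\bc)\le d(\x,\bc)
\qquad\text{and}\qquad
1-\eps\rho_j(\x,\bc)=\lambda\bigl(1-\eps\, d(\x,\bc)\bigr)
\ \text{ for some }\lambda\in\{1,\eta_\bc\}.
\end{equation}

\FullCent{} uses the plain score and trains each center to fidelity $T$ before selecting the next, until the budget or the configurations run out. \eFullCent{} does the same with the enhanced score and $S=A(\cdot,T)$.

\subsection{(\textit{Enhanced}-) AdaCent}

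\AdaCent{} selects centers in batches, using the plain score. Each new center immediately receives $b_0$ queries, where $b_0\in[T]$ is a parameter. The centers of the batch then receive one query each in turn. A center leaves the batch when it reaches fidelity $T$ or is \emph{pruned}. A center at fidelity $b$ is pruned only if the largest value seen so far exceeds
\[
UB_b(\bc)=A(\bc,b)+(T-b)\bigl(A(\bc,b)-A(\bc,b-1)\bigr)\quad(b\ge2),
\qquad UB_1(\bc)=1.
\]
Each batch is emptied before the next opens, and no batch mixes the first $k$ centers with later ones. This is the \emph{completion-budget restriction} of~\cite{bateni2025}; the batch sizes are otherwise irrelevant to us. The algorithm stops when nothing is left to train or it cannot pay for its next step. \eAdaCent{} is the same algorithm with the enhanced score and $S=A(\cdot,b_0)$.

\section{Theoretical Results}

We begin with the selection rule, which gives the full-fidelity guarantee, and follow it with the matching barrier. We then add pruning, and finish with the parametrized hardness bounds.

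\subsection{Analysis of (\textit{Enhanced}-) FullCent}

Every guarantee in this paper comes from the following lemma.

\begin{lemma}[Packing]\label{lem:pack}
Let $S=A(\cdot,b)$ for some $b\in[T]$, and let $\bc_1,\ldots,\bc_k$ be selected by~\eqref{eq:greedy} with either score. Under Assumption~\ref{as:smooth},
\[
\max_{i\in[k]}S(\bc_i)\ \ge\ (1-2\eps r_k^\star)\max_{\x\in\X}S(\x).
\]
\end{lemma}

\paragraph{Proof idea.}
Let $\z$ maximize $S$, and write the left side as $(1-\eps\Delta)S(\z)$. By smoothness, the score of $\z$ never drops below $\Delta$. Each center scored at least as well as $\z$ when it was chosen, so $\bc_1,\ldots,\bc_k,\z$ are $\Delta$-separated. Two of them share an optimal ball, and hence $\Delta\le2r_k^\star$. Appendix~\ref{pf:pack} gives the details.

\medskip
The case $b=T$ yields the first guarantee (Appendix~\ref{pf:full}).

\begin{theorem}\label{thm:full}
Under Assumptions~\ref{as:mono}--\ref{as:smooth}, every run of \FullCent{} or \eFullCent{} ends with $M\ge(1-2\eps r_k^\star)\OPT$.
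\end{theorem}

A loss of this order is forced even if a single query reveals a whole curve.

\begin{theorem}\label{thm:hard}
Let $0<r\le1/\eps$, and let $N>B\ge T$ be integers. There is a Euclidean set $\X$ of $N$ points, with $r_j^\star=r$ for all $1\le j<N$, such that the following holds. For every algorithm, some value function on $\X$ satisfies Assumptions~\ref{as:mono}--\ref{as:smooth}, has all its curves constant on $[T]$, has $\OPT=1$, and gives
\[
\E[M]\le1-\Bigl(1-\frac BN\Bigr)\eps r.
\]
\end{theorem}

\paragraph{Proof idea.}
Take a regular simplex of side $r$. Give one random vertex the value $1$ and all others the value $1-\eps r$. The special vertex is queried with probability at most $B/N$. See Appendix~\ref{pf:hard}.

\medskip
Since $k\le B<N$, we have $r=r_k^\star$. Choosing $N$ with $1-B/N>c$ completes Theorem~\ref{thm:main1}. For large $N$ we also have $r=r_{2k}^\star=r_{5(k+1)}^\star$, and the bound tends to $1-\eps r$. The range $c<1$ cannot be enlarged: fully training an optimal set of $k$ centers gives the factor $1-\eps r_k^\star$, by smoothness.

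\subsection{Analysis of (\textit{Enhanced}-) AdaCent}

Pruning needs the third assumption of~\cite{bateni2025}.

\begin{assumption}[Diminishing Returns]\label{as:concave}
For each $\x\in\X$, the increments $A(\x,b)-A(\x,b-1)$ are non-increasing over $b\in\{2,\ldots,T\}$.
\end{assumption}

\begin{theorem}\label{thm:ada}
Suppose that Assumptions~\ref{as:mono}, \ref{as:smooth}, and~\ref{as:concave} hold.
\begin{enumerate}
\item[(a)] Every run of \AdaCent{} ends with $M\ge(1-2\eps r_k^\star)\OPT$.
\item[(b)] If there are $a>0$ and $\kappa\ge1$ with $aA(\x,T)\le A(\x,b_0)\le a\kappa A(\x,T)$ for all $\x\in\X$, then every run of \eAdaCent{} ends with $M\ge(1-2\eps r_k^\star)\OPT/\kappa$.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
Each of the first $k$ centers is completed or pruned, so its terminal value is at most $M$. Lemma~\ref{lem:pack} does the rest. See Appendix~\ref{pf:ada}.

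\medskip
Constant curves satisfy Assumption~\ref{as:concave}. Theorem~\ref{thm:hard} therefore applies as it stands, which completes Theorem~\ref{thm:main2}.

\subsection{Analysis of Clustered Instances}

The hardness results of~\cite[Theorems~4.2 and~4.7]{bateni2025} have additional parameters. They follow by applying the replay argument twice.

\begin{theorem}\label{thm:cluster}
Let $0<r<1/\eps$, $\beta>1$, $\theta\in(0,1)$, and $B\ge T$. Define $L$ and $\mu$ by either of
\begin{align*}
\textnormal{(a)}\quad L&=\bigl\lceil\beta\lfloor B/T\rfloor\bigr\rceil, & \mu&=\frac1{\beta-1};\\
\textnormal{(b)}\quad L&=\bigl\lceil\beta(\lfloor B/T\rfloor+1)\bigr\rceil, & \mu&=\theta+\frac1{\theta(\beta-1)}.
\end{align*}
There is a Euclidean set $\X$ of $L$ clusters, with $r_L^\star=r$, such that for every algorithm some value function on $\X$ has $\OPT=1$ and gives $\E[M]\le\mu(1-\eps r)$. This function satisfies Assumptions~\ref{as:mono}--\ref{as:smooth}, and in case \textnormal{(b)} also Assumption~\ref{as:concave}.
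\end{theorem}

\paragraph{Proof idea.}
Start with identical curves, raise one random cluster, and then raise one random point in it. Each change affects the run only if the preceding run read a changed value. See Appendix~\ref{pf:cluster}.

\medskip
The condition $r<1/\eps$ says that the bound is positive, and it is implicit in the original proofs. Taking $\beta=2$ in~(a), or $\beta=5$ and $\theta=1/2$ in~(b), gives $\mu=1$. These are Corollaries~4.3 and~4.8 of~\cite{bateni2025}, with no slack.

\section{Conclusion}

The guarantees for all four UVP algorithms follow from Gonzalez's packing argument once the covering radius is replaced by the loss in value. Their optimality up to a factor of two in the loss is already visible on a simplex with constant curves. In particular, this barrier comes from the geometry alone and persists even when every learning curve is revealed by its first observation.

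\clearpage
\appendix

\section{Proofs}

\subsection{Lemma~\ref{lem:pack}}\label{pf:pack}

\begin{proof}
Let $\z$ maximize $S$, and let $H=\max_{i\in[k]}S(\bc_i)$. We may assume $H<S(\z)$. Then $\z$ is a candidate in each of the first $k$ steps, and we can define $\Delta>0$ by
\[
H=(1-\eps\Delta)S(\z).
\]
For any center $\bc$ and any $\lambda>0$ with $\lambda S(\bc)\le H$, smoothness gives
\begin{equation}\label{eq:key}
\lambda\bigl(1-\eps\, d(\z,\bc)\bigr)\ \le\ \frac{\lambda S(\bc)}{S(\z)}\ \le\ 1-\eps\Delta.
\end{equation}
Taking $\lambda=1$ shows that $d(\z,\bc_i)\ge\Delta$ for all $i\in[k]$. In the first $k$ steps we may also take $\lambda=\eta_\bc$, so by~\eqref{eq:score} and~\eqref{eq:key} all scores of $\z$ in these steps are at least $\Delta$. Hence, for $i<j\le k$, the inequality $\rho_j\le d$ and the rule~\eqref{eq:greedy} give
\[
d(\bc_j,\bc_i)\ \ge\ \min_{\ell<j}\rho_j(\bc_j,\bc_\ell)\ \ge\ \min_{\ell<j}\rho_j(\z,\bc_\ell)\ \ge\ \Delta.
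\]
The $k+1$ points $\bc_1,\ldots,\bc_k,\z$ are thus pairwise at distance at least $\Delta$. Since $k$ balls of radius $r_k^\star$ cover $\X$, two of these points lie in one ball. Therefore $\Delta\le2r_k^\star$.
\end{proof}

\subsection{Theorem~\ref{thm:full}}\label{pf:full}

\begin{proof}
Since $k\le|\X|$ and $kT\le B$, both algorithms select at least $k$ centers and train the first $k$ in full. So $M\ge\max_{i\in[k]}A(\bc_i,T)$. Apply Lemma~\ref{lem:pack} with $b=T$.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{pf:hard}

\begin{proof}
Let $\X=\{r\be_i/\sqrt2:i\in[N]\}$, where $\be_1,\ldots,\be_N$ is the standard basis of $\R^N$. Distinct points are at distance $r$, so $r_j^\star=r$ for $1\le j<N$. Let $A_0$ equal $1-\eps r$ on all of $\X\times[T]$, and obtain $A_\z$ from it by raising the values on $\{\z\}\times[T]$ to $1$. These functions are monotone, and they are smooth because their values on $\X\times[T]$ lie in $[1-\eps r,1]$.

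Fix the random bits of the algorithm. Its run on $A_0$ queries at most $B$ points. For every other point $\z$, the run on $A_\z$ receives the same answers, so it has $M\le1-\eps r$. As $M\le1$ always, the average of $M$ over the $N$ functions $A_\z$ is at most $1-\eps r+\eps rB/N$. This bound survives taking the expectation over the random bits, so it holds for $\E[M]$ on some $A_\z$.
\end{proof}

\subsection{Theorem~\ref{thm:ada}}\label{pf:ada}

\begin{proof}
Training the first $k$ centers in full would cost $kT\le B$, and nothing else is queried until they have all left their batches. So each of them is selected and then completed or pruned. If $\bc$ is pruned at fidelity $b$, then $b\ge2$, and each of its $T-b$ remaining increments is at most its latest one. Thus $A(\bc,T)\le UB_b(\bc)<M$. For both algorithms we conclude that
\[
M\ge\max_{i\in[k]}A(\bc_i,T).
\]
The plain score does not depend on $S$, so Lemma~\ref{lem:pack} with $b=T$ proves~(a). For~(b), we may assume $\alpha=1-2\eps r_k^\star>0$. The lemma with $b=b_0$ then gives
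\[
a\kappa M\ \ge\ \max_{i\in[k]}A(\bc_i,b_0)\ \ge\ \alpha\max_{\x\in\X}A(\x,b_0)\ \ge\ \alpha a\,\OPT.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:cluster}}\label{pf:cluster}

\begin{proof}
Put $\gamma=1-\eps r>0$ and let $N\ge2$. For $g\in[L]$, the $g$-th cluster of $\X$ consists of the points $(g/\eps,\ r\be_i/\sqrt2)\in\R^{1+N}$ with $i\in[N]$. Distances equal $r$ within a cluster and are at least $1/\eps>r$ between clusters, so $r_L^\star=r$.

Fix $t\in[T]$ and a non-decreasing curve $h$ with $h(0)=0$ and $h(T)=1$. Choose $\z\in\X$ uniformly at random, and let $\G$ be its cluster. Define three value functions:
\begin{itemize}
\item $A_0$ gives every point the curve $b\mapsto\gamma h(\min\{b,t-1\})$;
\item $A_\G$ is $A_0$ with the curves in $\G$ raised to $\gamma h$;
\item $A_\z$ is $A_\G$ with the curve of $\z$ raised to $h$, so that $\OPT=1$.
\end{itemize}
All three are monotone. They are smooth because curves in one cluster agree up to a factor $\gamma$, while Assumption~\ref{as:smooth} is vacuous between clusters.

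Fix the random bits of the algorithm, and let $M_0$, $M_\G$, and $M_\z$ be its values on the three functions. The run on $A_0$ brings at most $\lfloor B/t\rfloor$ points to fidelity $t$. Unless one of them lies in $\G$, the run on $A_\G$ is identical. Since $M_0\le\gamma h(t-1)$ and $M_\G\le\gamma$,
\[
\E[M_\G]\le\gamma\Bigl(h(t-1)+\frac{\lfloor B/t\rfloor}{L}\Bigr).
\]
Given $\G$, the run on $A_\G$ is fixed and $\z$ is uniform in $\G$. This run queries $\z$ with probability at most $B/N$, and otherwise the run on $A_\z$ is identical. Hence $\E[M_\z]\le\E[M_\G]+B/N$.

In case~(a), take $t=T$ and $h(b)=0$ for $b<T$. Then $\E[M_\G]\le\gamma/\beta$.

In case~(b), take $t=\lceil\theta T\rceil$ and $h(b)=b/T$, so that all curves are concave. Here $h(t-1)\le\theta$, $B/t\le B/(\theta T)$, and $L\ge\beta B/T$. Then $\E[M_\G]\le\gamma\bigl(\theta+1/(\theta\beta)\bigr)$.

Both bounds are strictly below $\mu\gamma$ and do not depend on the algorithm or on $N$. Choose $N$ so large that $B/N$ is smaller than the gap; then $\E[M_\z]\le\mu\gamma$. Finally, take the expectation over the random bits and fix a point $\z$ at which the expected value is at most the average.
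\end{proof}

\end{document}
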